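\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Nearsightedness and Learning of Gapped Coulomb Systems from a Single Ground State}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Machine learning of ground states relies on local properties being governed by nearby parameters. The standard many-body proofs of this principle need summable interactions, which excludes the Coulomb force. Here we prove it for gapped lattice electrons in three dimensions with the full, unscreened Coulomb interaction, at any coupling strength. We obtain a light cone for the ground state response, and volume-independent decay of static response and of correlations. As a consequence, local observables and forces in a periodic system of $n$ sites can be learned from a single ground state, with root-mean-square error $\mathcal O(\log\log n/\sqrt{\log n})$.
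\end{abstract}

\maketitle

\section{Introduction}

Much of computational chemistry and materials science consists of solving for the electronic ground state again and again while the nuclei move. Machine learning (ML) shortens this process by fitting a model to a few solutions and using it to predict the others. The models that scale to large systems look only at a neighborhood of each atom \cite{BP}. They are justified by what Kohn called the nearsightedness of electronic matter: a local property should respond only weakly to distant changes \cite{Kohn,PK}.

For short-range Hamiltonians with a spectral gap, this reasoning has been turned into rigorous learning guarantees \cite{Huang,Lewis,Onorati,Wanner}. \v{S}m\'id and Bondesan extended them to interactions decaying as $r^{-\alpha}$ in $D$ dimensions with $\alpha>2D$ \cite{SB1}. They then observed that in a periodic system the different regions of one ground state can serve as the whole training set \cite{SB2}. Both papers leave the Coulomb interaction open, although it is the case that motivates them. It has $\alpha=1$ in $D=3$, where their condition reads $\alpha>6$.

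The obstacle is the lack of a locality theorem. Locality is normally deduced from a gap through a Lieb--Robinson bound \cite{LR,HW}, which works for summable interactions, $\alpha>D$ \cite{HK,WH}; see also the recent work \cite{CMS}. For $\alpha\le D$, the general bounds on the signaling time do not grow with the distance \cite{Guo}. Nearsightedness has been proved in effective theories, such as tight binding \cite{CO} and the Thomas--Fermi--von Weizs\"acker model \cite{NO}. We are not aware of a proof from the gap of a many-body Coulomb Hamiltonian in three dimensions. Charge conservation helps, because local operations create only dipoles. But dipoles interact as $r^{-3}$, which is still not summable.

In this Letter, we give such a proof for lattice systems and use it to solve the learning problem. \textit{A spectral gap makes a three-dimensional Coulomb system nearsighted, and one of its ground states suffices to predict local properties at new parameters.} We do not screen the interaction, rescale it with the volume, or take it to be weak.

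The proof has three parts. First, the gap bounds the fluctuations of any weighted sum of local observables by the $\ell_2$ norm of the weights. This extends the sum-rule bound on polarization fluctuations \cite{SWM}. Second, on the ground state, the interaction beyond a distance $\ell$ can be replaced by its mean field with an error of order $\ell^{-3/2}$. State-dependent propagation estimates of this kind have precedents in anharmonic crystals and bosons \cite{MPPT,YL}. Third, a disturbance has to drive a current before it can change a distant electric field. The dipolar sum $\log\ell$ therefore enters the growth rate of commutators only as $\sqrt{\log\ell}$, which is slow enough for the factor $\ell^{-3/2}$ to prevail. A square root of similar origin appears in the velocity bounds of \cite{PHKM}.

\section{The algorithm}

The sites form the torus $\Lambda=(\mathbb Z/L\mathbb Z)^3$, with $n=L^3$. We write $|j|$ for the maximum-norm distance to the origin, and $B_j$ for the ball of a fixed radius $r_0$ around $j$. Each site carries $s$ fermionic modes, or $s$ qubits regarded as hard-core particles, and $q_j$ is its particle number.

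An operator is \emph{local at $j$} if it is built from the modes in $B_j$ and commutes with the total particle number. A \emph{dipole at $j$} is a real function on $\Lambda$ that is supported in $B_j$ and sums to zero. The Hamiltonian is
\begin{equation}\label{H}
H=\sum_j h_j+U,\qquad U=\tfrac12\,(q-z)\cdot V(q-z).
\end{equation}
Here $h_j$ is Hermitian and local at $j$, with $\|h_j\|\le J$. The kernel $V$ acts by convolution and is the periodic lattice Coulomb potential of strength $g>0$:
\begin{equation}\label{poisson}
-\Delta V=g\,(\delta_0-1/n),\qquad \textstyle\sum_jV(j)=0 .
\end{equation}
It behaves as $g/(4\pi r)$ at distances $1\ll r\ll L$. The ionic charges $z_j$ are numbers with an integer sum, and $\nu\le z_j\le s-\nu$ for some $\nu>0$.

Ground states are taken in the neutral sector, $\sum_jq_j=\sum_jz_j$. We say that $H$ has gap $\gamma$ if its ground state $\psi$ in this sector is unique and all other levels of the sector lie at least $\gamma$ above its energy $E$.

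Let $\phi=V(q-z)$ be the electrostatic potential. An \emph{observable at $j$} is an operator
\begin{equation}\label{obs}
O=A+d\cdot\phi ,
\end{equation}
where $A$ is Hermitian and local at $j$, and $d$ is a dipole at $j$. Its \emph{size} is $\max(\|A\|,\|d\|_\infty)$. The second term is an electric field, which we include in order to cover forces on the ions.

Each site has $m_0$ parameters in $[-1,1]$, and $x=(x_v)$ lists all of them. The $h_j$ and $z_j$ are continuously differentiable in $x$. If $x_v$ belongs to site $j$, we assume that $\partial_v\sum_kh_k$ is local at $j$ and that $\partial_vz$ is a dipole at $j$, both bounded by $\lambda\le1$. Thus
\begin{equation}
\partial_vH=\textstyle\sum_k\partial_vh_k-\partial_vz\cdot\phi
\end{equation}
is an observable at $j$ of size at most $\lambda$.

As in \cite{SB2}, the family $H(x)$ is equivariant under a group $G$ of translations, which we take to have bounded index in $\Lambda$. A \emph{target} is an equivariant family $O_i=A_i+d_i\cdot\phi$ of observables at the sites $i\in G$, of size at most one. We allow $A_i$ and $d_i$ to depend on the parameters in $B_i$, with continuous derivatives bounded by $\lambda$. The functions to be learned are
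\begin{equation}
f_i(x)=\av{\psi(x),O_i\,\psi(x)}=f_0(i\cdot x),
\end{equation}
where $i\cdot x$ is the configuration seen from site $i$. Where the ground state is degenerate, any choice of $\psi(x)$ is allowed and the second equality is not required.

The training data come from one parameter value $x_0$. Choose a maximal set $\mathcal T\subseteq G$ whose balls $B_i$ are disjoint, so that $N=|\mathcal T|=\Theta(n)$. On one copy of $\psi(x_0)$, measure the commuting operators $A_i$, $i\in\mathcal T$. On a second copy, measure all the $q_j$, which gives the values of $d_i\cdot\phi$. Let $y_i$ be the sum of the two outcomes. One copy suffices if either part of \eqref{obs} is absent. Exact expectation values may also be used as the $y_i$.

The model is a truncated Fourier series, as in \cite{LMN,Huang}. For a multi-index $\mu$ of nonnegative integers, put
\begin{equation}
\varphi_\mu(x)=\prod_{v:\,\mu_v>0}\sqrt2\cos\frac{\pi\mu_v(x_v+1)}2 .
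\end{equation}
Let $\mathcal I$ consist of the $\mu$ that involve only sites $|j|\le R$ and satisfy $\sum_v\mu_v\le M$. The algorithm outputs
\begin{equation}\label{est}
\hat f=\sum_{\mu\in\mathcal I}\hat c_\mu\varphi_\mu,\qquad
\hat c_\mu=\frac1N\sum_{i\in\mathcal T}\varphi_\mu(i\cdot x_0)\,y_i ,
\end{equation}
and predicts $f_i(x)$ by $\hat f(i\cdot x)$. It needs no knowledge of the $h_j$ beyond the target itself.

\section{Error bounds and complexity}

Throughout, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $s,r_0,J,g,\nu,\gamma,m_0$ and the index of $G$, and never on $L$.

The first two results concern a single Hamiltonian and use no symmetry or randomness. Write $\av{X}=\av{\psi,X\psi}$, $\tilde X=X-\av X$, $K=H-E$ and $\tau_t(X)=e^{\ii tH}Xe^{-\ii tH}$.

\begin{theorem}[Light cone]\label{cone}
Let \eqref{H} have gap $\gamma$. Let $O$ be Hermitian and local at $0$, with $\|O\|\le1$. For each $j$, let $F_j$ be an observable at $j$ of size at most one. For all $R\ge2$ and $t\in\mathbb R$,
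\begin{equation}
\sum_{|j|>R}\big|\av{[\tau_t(O),F_j]}\big|^2\le R^{-3}\,e^{C(1+|t|)\sqrt{\log R}} .
\end{equation}
\end{theorem}

At a fixed time the bound is $R^{-3+o(1)}$. This is the exponent of the field energy of a point dipole outside a ball of radius $R$. The bound stays small until times of order $\sqrt{\log R}$, and the gap converts this into a static statement. Define the static response and the correlation by
\begin{align}
\chi(O,F)&=-2\operatorname{Re}\av{\tilde F\psi,K^{-1}\tilde O\psi},\\
\Cov(O,F)&=\operatorname{Re}\av{\tilde F\psi,\tilde O\psi}.
\end{align}
The first is the derivative of $\av O$ under the perturbation $H+\varepsilon F$ at $\varepsilon=0$.

\begin{theorem}[Nearsightedness]\label{near}
Let \eqref{H} have gap $\gamma$. Let $O$ and $F_j$ be observables at $0$ and $j$, of size at most one. For all $R\ge2$,
\begin{equation}
\sum_{|j|>R}\big[\chi(O,F_j)^2+\Cov(O,F_j)^2\big]\le Ce^{-c\sqrt{\log R}} .
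\end{equation}
\end{theorem}

In particular, suppose that only parameters beyond distance $R$ are changed, along a path with gap $\gamma$. The expectation of a fixed local operator then changes by at most $C\lambda e^{-c\sqrt{\log R}}$ times the Euclidean length of the path.

Summing squares is essential, since even a bare dipolar tail is not absolutely summable. It is also enough for learning, because the influences of independent parameters add in squares.

\begin{theorem}[Learning]\label{learn}
Let $x_0$ and $x$ be independent and uniform on the parameter cube. Suppose that $H(x)$ has gap $\gamma$ with probability at least $1-n^{-3}$. There are constants $C_1,c_1,n_0$ such that, for $n\ge n_0$ and
\[
R=e^{C_1(\log\log n)^2},\qquad M=\lfloor c_1\log n/\log R\rfloor ,
\]
the estimator \eqref{est} of any target satisfies
\begin{equation}\label{rate}
\E\,|\hat f(x)-f_0(x)|^2\le\epsilon_n^2:=C\lambda^2\,\frac{(\log\log n)^2}{\log n}+\frac C{\sqrt n}.
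\end{equation}
The expectation is over $x_0$, $x$ and the measurement outcomes. Training takes $\mathcal O(n^{3/2})$ arithmetic operations.
\end{theorem}

The error is an inverse power of $\log n$, up to $\log\log n$ factors. This is the type of rate obtained in \cite{SB2} for $\alpha>2D$, whose exponent degenerates as $\alpha\to2D$. By the triangle inequality, \eqref{rate} also holds for sums $\sum_i\alpha_iO_i$ with $\sum_i|\alpha_i|\le1$. The translates $i\cdot x_0$ are not independent samples, and the proof does not treat them as such.

The numerical experiments of \cite{SB2} predict the energy on the scale $\sqrt n$ of its fluctuations. Learning the forces gives a guarantee on this scale.

\begin{corollary}[Energy surface]\label{energy}
In the setting of Theorem~\ref{learn}, suppose that the operators $\lambda^{-1}\partial_vH$ are targets, as holds when the $h_j$ and $z_j$ are affine in $x$. From $\mathcal O(1)$ copies of $\psi(x_0)$ one obtains a function $\hat E$ with
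\begin{equation}
\E\,\Var_x\!\left[\frac{\hat E(x)-E(x)}{\sqrt n}\right]\le C\lambda^2\epsilon_n^2 .
\end{equation}
\end{corollary}

Energy differences between independent configurations are thus predicted to $o(\sqrt n)$. Appendix~\ref{A} contains the fluctuation bounds, and Appendices~\ref{B}--\ref{D} prove the results in the order stated.

\section{Examples}

With $s=2$ spin states, hopping and on-site repulsion, \eqref{H} is the Hubbard model with its Coulomb tail restored. Larger $s$ gives multi-orbital models. The parameters may be site energies, hopping amplitudes or ionic displacements. A displacement changes the nearby hoppings and adds a dipole to $z$, and Corollary~\ref{energy} then concerns the Born--Oppenheimer surface. With qubits, \eqref{H} includes disordered Heisenberg models with an added antiferromagnetic $ZZ$ interaction of Coulomb form.

As in \cite{Huang,Lewis,SB1,SB2}, the gap is a hypothesis, and we do not verify it for these models. Its form in Theorem~\ref{learn} is chosen for the following physical reasons, which play no role in the proofs.

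In a polar material, a coherent displacement of many ions builds up a macroscopic voltage and causes dielectric breakdown. A gap over the entire parameter cube should therefore not be expected. Independent displacements produce much smaller potentials, heuristically at most of order $\lambda\sqrt{\log n}$. The hypothesis of Theorem~\ref{learn} is then plausible for $n$ up to $e^{c/\lambda^2}$. We kept $\lambda$ in \eqref{rate} so that in this regime the error can be compared with the natural variance $\lambda^2$ of the target.

In families with particle--hole or spin-flip symmetry and $z_j=s/2$, a unique ground state has $\av{q_j}=z_j$ for every $x$. No static voltage arises, and this restriction on the size is absent.

\section{Conclusion}

We have shown that a spectral gap implies a light cone, clustering and nearsightedness for lattice systems with the three-dimensional Coulomb interaction. This extends learning from a single ground state to the Coulomb case left open in \cite{SB1,SB2}.

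We expect the decay in Theorem~\ref{near} to be a power law, and we have not proved this. The loss comes from the growth rate $\sqrt{\log R}$, which discards the signs of the dipolar kernel. Electrons in the continuum and metals also remain open.

\appendix

\section{Fluctuation bounds}\label{A}

In Appendices~\ref{A}--\ref{C}, $H$ has gap $\gamma$. We may assume that $L$ is large compared with $r_0$. The symbol $\nabla$ denotes the lattice gradient, so that $-\Delta=\nabla^*\nabla$. Unmarked norms of functions are $\ell_2$ norms.

We use two standard properties of $V$. The first is
\begin{equation}\label{V1}
|\nabla^mV(j)|\le C(1+|j|)^{-1-m},\qquad m=0,1,2 .
\end{equation}
It follows from $V=g\int_0^\infty(p_t-1/n)\,dt$ and the usual bounds on the heat kernel $p_t$ of the torus. These are $|\nabla^mp_t(j)|\le C(1+t)^{-(3+m)/2}e^{-c|j|/\sqrt{1+t}}$ for $t\le L^2$, and $|\nabla^m(p_t-1/n)|\le CL^{-3-m}e^{-ct/L^2}$ for $t\ge L^2$.

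The second is that $\nabla V\nabla^*$ is $g$ times an orthogonal projection. A bounded dipole at $j$ is the image under $\nabla^*$ of a bounded function on the edges of $B_j$. Hence, for any families $d_j,e_j$ of bounded dipoles at $j$ and any weights $w_j$,
\begin{equation}\label{V2}
\begin{gathered}
\Big\|\nabla V\sum_jw_jd_j\Big\|\le C\|w\|,\qquad
\big\|(d_j\cdot Ve_k)_{j,k}\big\|_{\rm op}\le C,\\
|d_j\cdot Ve_k|\le C(1+|j-k|)^{-3}.
\end{gathered}
\end{equation}

Put $Q(f)=\sum_if_iq_i$. An operator $A$ local at $j$ splits according to the charge it transfers:
\begin{equation}\label{split}
A=\sum_dA^d,\qquad [Q(f),A^d]=(d\cdot f)\,A^d .
\end{equation}
Here $d$ runs over the boundedly many integer dipoles at $j$ with $\|d\|_\infty\le s$. The component $A^d$ is the average of $e^{-\ii d\cdot f}e^{\ii Q(f)}Ae^{-\ii Q(f)}$ over $f\in[0,2\pi]^{B_j}$. It is therefore local at $j$, and $\|A^d\|\le\|A\|$.

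Since $d$ sums to zero, $[Q(f),A]$ is local at $j$ and
\begin{equation}\label{oscb}
\|[Q(f),A]\|\le C\|A\|\osc_{B_j}f ,
\end{equation}
where $\osc$ is the maximum minus the minimum. Moreover,
\begin{equation}\label{UA}
[U,A^d]=A^d\,\Phi_d,\qquad \Phi_d=d\cdot\phi+\tfrac12\,d\cdot Vd .
\end{equation}
Finally, every Hermitian $X$ that preserves the neutral sector satisfies
\begin{equation}\label{gapineq}
\gamma\Var X\le\av{XKX}=\tfrac12\av{[X,[H,X]]}.
\end{equation}

\begin{lemma}\label{fsum}
For real $f$, $\Var Q(f)\le C\|\nabla f\|^2$. In particular, $\Var\phi_i\le C$ and $\sum_j\Cov(q_i,q_j)^2\le C$.
\end{lemma}

\begin{proof}
The operator $Q(f)$ commutes with $U$. Apply \eqref{gapineq}, and use \eqref{oscb} twice on each $h_j$. The second claim follows because $\|\nabla V\|\le C$ by \eqref{V1}. The third follows because the first bounds the operator norm of the covariance matrix of $q$.
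\end{proof}

\begin{lemma}\label{pot}
For every site $i$, $\|\phi_i\psi\|\le C$.
\end{lemma}

\begin{proof}
Put $\bar q=\av q$ and $\bar\phi=\av\phi$. Then $\bar\phi$ sums to zero and $-\Delta\bar\phi=g(\bar q-z)$. By Lemma~\ref{fsum}, it suffices to bound $\max\bar\phi-\min\bar\phi$.

For $i\ne j$, let $a=c^\dagger_{j\beta}c^{\vphantom\dagger}_{i\alpha}$ move a particle from mode $\alpha$ at $i$ to mode $\beta$ at $j$.We have $\av{a^\dagger[H,a]}\ge0$ and $\|[\sum_kh_k,a]\|\le C$, and
\[
[U,a]=a\,\big(\phi_j-\phi_i+V(0)-V(i-j)\big).
\]
Sum over $\alpha,\beta$, using $\sum a^\dagger a=q_i(s-q_j)$. Since $V$ and the variances of $\phi$ are bounded, we obtain
\begin{equation}\label{transfer}
\av{q_i(s-q_j)}\,(\bar\phi_i-\bar\phi_j)\le C .
\end{equation}

Now let $i$ maximize $\bar\phi$, so that $\bar q_i\ge z_i\ge\nu$. The set $\mathcal J=\{j\ne i:\Cov(q_i,q_j)>\nu^2/2\}$ has at most $C$ elements, by Lemma~\ref{fsum}. If $j\notin\mathcal J\cup\{i\}$ and $\bar q_j\le z_j$, then $\av{q_i(s-q_j)}\ge\nu^2/2$. For such $j$, \eqref{transfer} gives $\bar\phi_j\ge\bar\phi_i-C$.

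To deal with $\mathcal J$, consider
\[
u=\bar\phi+s\sum_{j\in\mathcal J}\big[V(\cdot-j)-V(\cdot-i)\big].
\]
It satisfies $\|u-\bar\phi\|_\infty\le C$. Away from $i$, we have $-\Delta u=g(\bar q-z+s1_{\mathcal J})$, which is strictly positive on $\mathcal J$. A minimum point $l$ of $u$ has $-\Delta u(l)\le0$. So either $l=i$, or $l\notin\mathcal J$ and $\bar q_l\le z_l$. In both cases $\bar\phi_l\ge\bar\phi_i-C$. Hence $\min\bar\phi\ge u_l-C\ge\max\bar\phi-C$.
\end{proof}

\begin{lemma}\label{bessel}
Let $F_j$ be observables at $j$ of size at most one. For all real weights $w$ and all vectors $\eta$,
\begin{align}
\Var\sum_jw_jF_j&\le C\|w\|^2,\label{b1}\\
\sum_j|\av{\tilde F_j\psi,\eta}|^2&\le C\|\eta\|^2.\label{b2}
\end{align}
\end{lemma}

\begin{proof}
The field parts of the $F_j$ add up to $Q(V\sum_jw_jd_j)$ plus a constant. They obey \eqref{b1} by Lemma~\ref{fsum} and \eqref{V2}.

For the local parts, apply \eqref{gapineq} to $X=\sum_jw_jA_j$. In the double commutator with $\sum_lh_l$, only pairs with $|j-k|\le4r_0$ contribute, and they give at most $C\|w\|^2$. For $U$, Eqs.~\eqref{split} and \eqref{UA} give
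\[
[A_j^e,[U,A_k^d]]=[A_j^e,A_k^d]\,\Phi_d-(d\cdot Ve)\,A_k^dA_j^e .
\]
The first term vanishes unless $B_j$ meets $B_k$, and its expectation is bounded by Lemma~\ref{pot}.

In the second term, fix the shapes of the two dipoles, for which there are boundedly many choices. Denote their translates by $d_k$ and $e_j$. We must bound
\[
\sum_{j,k}(d_k\cdot Ve_j)\,\big\langle w_k(A_k^{d_k})^\dagger\psi,\;w_jA_j^{e_j}\psi\big\rangle .
\]
A scalar matrix has the same operator norm on sequences with values in a Hilbert space. By \eqref{V2}, the sum is therefore at most $C\|w\|^2$ in absolute value.

This proves \eqref{b1}. Splitting complex weights into real and imaginary parts shows that $w\mapsto\sum_jw_j\tilde F_j\psi$ has norm at most $C$. The same bound for its adjoint is \eqref{b2}.
\end{proof}

\section{Light cone derivation}\label{B}

Fix a smooth even function $\zeta$ on $\mathbb R^3$ that equals one on $[-1,1]^3$ and vanishes outside $[-2,2]^3$. For $2r_0+4\le\ell\le L/10$, write $V=V_\ell+W_\ell$ with $V_\ell(j)=\zeta(j/\ell)V(j)$. By \eqref{V1},
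\begin{equation}\label{cut}
|\nabla^2V_\ell(j)|\le \frac C{(1+|j|)^{3}},\qquad \|\nabla^2W_\ell\|\le C\ell^{-3/2}.
\end{equation}
Define
\begin{equation}
U_>=\tfrac12\,\tilde q\cdot W_\ell\,\tilde q,\qquad H'=H-U_> .
\end{equation}
Then $H'$ equals $\sum_jh_j+\frac12q\cdot V_\ell q$ plus a real affine function of $q$. Let $\tau'_t$ be its Heisenberg evolution, and put $X_t=\tau'_t(O)$ with $O$ as in Theorem~\ref{cone}. We abbreviate
\begin{equation}
\Gamma_t=e^{C(1+|t|)\sqrt{\log\ell}},
\end{equation}
where $C$ may again increase from line to line.

\begin{lemma}\label{prop}
If $A_j$ is local at $j$ with $\|A_j\|\le1$, and $f$ is real, then
\begin{align}
\sum_je^{|j|/\ell}\,\|[X_t,A_j]\|&\le\Gamma_t,\label{p1}\\
\|[Q(f),[Q(f),X_t]]\|&\le\Gamma_t\,\|\nabla f\|_\infty^2 .\label{p2}
\end{align}
\end{lemma}

\begin{proof}
We treat $t\ge0$, since negative times are identical. Let $A$ be local at $j$ with $\|A\|\le1$, and put $Y=\tau'_t(A^d)$. Write $k\sim j$ if $B_k$ meets $B_j$. As in \eqref{UA},
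\begin{equation}\label{eom}
\dot Y=\ii[S,Y]+\ii\,Y\Theta .
\end{equation}
Here $S=\sum_{k\sim j}\tau'_t(h_k)$, and $\Theta$ is $\tau'_t(Q(V_\ell d))$ plus a real constant.

Functions of $q$ commute with each other, so $\Theta$ changes only through the local terms:
\begin{equation}\label{cont}
\dot\Theta=\sum_k\tau'_t\big(\ii[h_k,Q(V_\ell d)]\big).
\end{equation}
By \eqref{oscb} and \eqref{cut}, the $k$th commutator is local at $k$ and has norm at most
\[
\kappa_{jk}=C(1+|j-k|)^{-3}\,1_{|j-k|\le3\ell}.
\]
The row and column sums of $\kappa$ are at most $C\log\ell$.

Let $\delta=[B,\cdot\,]$ for a fixed operator $B$. Applying $\delta$ to \eqref{eom} gives
\[
\tfrac d{dt}\delta Y=\ii[S,\delta Y]+\ii(\delta Y)\Theta+\ii[\delta S,Y]+\ii Y\delta\Theta .
\]
Both $S$ and $\Theta$ are Hermitian. The first two terms therefore generate multiplication by unitaries on the left and on the right, which preserves the norm however large $\Theta$ is. Thus
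\[
\|\delta Y(t)\|\le\|\delta Y(0)\|+\int_0^t\big(2\|\delta S\|+\|\delta\Theta\|\big).
\]
Let $a_j(t)$ be the supremum of $\|\delta\tau'_t(A)\|$ over all such $A$. Let $b_j(t)$ be the maximum of $\|\delta\Theta\|$ over the dipoles $d$ in \eqref{split}. Summing over $d$ and using \eqref{cont}, we get
\begin{equation}\label{sys}
\begin{aligned}
a_j(t)&\le Ca_j(0)+C\int_0^t\Big(\sum_{k\sim j}a_k+b_j\Big),\\
b_j(t)&\le b_j(0)+\int_0^t\sum_k\kappa_{jk}a_k .
\end{aligned}
\end{equation}

\emph{Proof of \eqref{p1}.} Take $B=O$. Then $a_j(0)\le2\cdot1_{j\sim0}$, and $b_j(0)\le C\kappa_{j0}$ by \eqref{oscb}. Put $a=\sum_je^{|j|/\ell}a_j$ and $b=\sum_je^{|j|/\ell}b_j$. The weights change by a factor of at most $e^3$ over a distance $3\ell$, so
\begin{equation}\label{sys2}
\begin{aligned}
a(t)&\le C+C\int_0^t(a+b),\\
b(t)&\le C\log\ell\,\Big(1+\int_0^ta\Big).
\end{aligned}
\end{equation}
The combination $y=a+b/\sqrt{\log\ell}$ therefore satisfies
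\[
y(t)\le C\sqrt{\log\ell}\,\Big(1+\int_0^ty\Big).
\]
Gr\"onwall's inequality gives $a,b\le\Gamma_t$. Since $\|[X_t,A_j]\|=\|[O,\tau'_{-t}(A_j)]\|$, this proves \eqref{p1}.

\emph{Proof of \eqref{p2}.} By scaling, assume $\|\nabla f\|_\infty\le1$, and take $B=Q(f)$. Now $a_j(0)\le C$ and $b_j(0)=0$. The suprema $a=\sup_ja_j$ and $b=\sup_jb_j$ satisfy \eqref{sys2}, so they are at most $\Gamma_t$.

Next apply $\delta^2$ to \eqref{eom} and \eqref{cont}. The equations are those for $\delta$, with one extra source in the first:
\[
2\ii[\delta S,\delta Y]+2\ii(\delta Y)(\delta\Theta).
\]
Its norm is at most $Ca(a+b)\le\Gamma_t$. The initial values satisfy $\|\delta^2A\|\le C$ and $\delta^2\Theta=0$. The suprema defined with $\delta^2$ thus obey \eqref{sys2} with $\Gamma_t$ added to its first line. Another application of Gr\"onwall's inequality proves \eqref{p2}.
\end{proof}

We also need to express the charge moved by $X_t$ as a sum of dipoles. By \eqref{split},
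\[
Q(f)=\tau'_t(Q(f))+\ii\sum_{k,d}(d\cdot f)\int_0^t\tau'_u(h_k^d)\,du ,
\]
where $d$ runs over the integer dipoles at $k$. Commuting with $X_t$ yields
\begin{equation}\label{dip}
[Q(f),X_t]=\sum_{k,d}(d\cdot f)\,P_{k,d},
\end{equation}
with operators that do not depend on $f$:
\[
P_{k,d}=\delta_{k0}\,\tau'_t(O^d)+\ii\int_0^t\tau'_u\big([h_k^d,X_{t-u}]\big)\,du .
\]
By \eqref{p1},
\begin{equation}\label{Pb}
\sum_{k,d}e^{|k|/\ell}\,\|P_{k,d}\|\le\Gamma_t .
\end{equation}

\begin{lemma}\label{mf}
$\|(\tau_t(O)-X_t)\psi\|\le\ell^{-3/2}\,\Gamma_t$.
\end{lemma}

\begin{proof}
Duhamel's formula reads
\[
\tau_t(O)-X_t=\ii\int_0^t\tau_{t-u}\big([U_>,X_u]\big)\,du .
\]
As $\psi$ is an eigenvector of $H$, we have $\|\tau_t(Z)\psi\|=\|Z\psi\|$ for every $Z$. It therefore suffices to show $\|[U_>,X_t]\psi\|\le\ell^{-3/2}\Gamma_t$ for all $t$. Moving the charges to the right gives
\begin{multline}\label{two}
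[U_>,X_t]=\sum_{i,j}W_\ell(i-j)\,[q_i,X_t]\,\tilde q_j\\
+\tfrac12\sum_{i,j}W_\ell(i-j)\,[q_i,[q_j,X_t]] .
\end{multline}

By \eqref{dip}, the first sum equals $\sum_{k,d}P_{k,d}\,\tilde Q(W_\ell d)$. Lemma~\ref{fsum} and \eqref{cut} give
\[
\|\tilde Q(W_\ell d)\psi\|\le C\|\nabla W_\ell d\|\le C\ell^{-3/2}.
\]
Together with \eqref{Pb}, this bounds its action on $\psi$.

For the second sum, expand the real even kernel as
\[
W_\ell(i-j)=\frac1n\sum_p\widehat W_\ell(p)\,\big[\mathsf c_p(i)\mathsf c_p(j)+\mathsf s_p(i)\mathsf s_p(j)\big],
\]
with $\mathsf c_p(j)=\cos(p\cdot j)$ and $\mathsf s_p(j)=\sin(p\cdot j)$. Let $\omega_p$ be the Fourier symbol of $-\Delta$. Both $\|\nabla\mathsf c_p\|_\infty^2$ and $\|\nabla\mathsf s_p\|_\infty^2$ are at most $\omega_p$. By \eqref{p2}, Cauchy--Schwarz, Parseval and \eqref{cut}, the second term of \eqref{two} has operator norm at most
\[
\frac{\Gamma_t}n\sum_p\omega_p|\widehat W_\ell(p)|\le\Gamma_t\,\|\Delta W_\ell\|\le C\ell^{-3/2}\,\Gamma_t .\qedhere
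\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cone}]
For Hermitian $Z$ we have $|\av{[Z,F_j]}|\le2|\av{\tilde F_j\psi,Z\psi}|$. So \eqref{b2} gives
\begin{equation}\label{comm}
\sum_j|\av{[Z,F_j]}|^2\le C\|Z\psi\|^2 .
\end{equation}
Taking $Z=\tau_t(O)$ proves the theorem for bounded $R$. For $R\ge L/2$ the sum is empty. In the remaining range, $\ell=R/(3\log R)$ is admissible.

Write $\tau_t(O)=X_t+Z$. By \eqref{comm} and Lemma~\ref{mf}, the contribution of $Z$ has $\ell_2$ norm at most $\ell^{-3/2}\Gamma_t$.

For $X_t$, write $F_j=A_j+d_j\cdot\phi$. The local parts with $|j|>R$ contribute at most $e^{-R/\ell}\Gamma_t$, by \eqref{p1}. For the field parts, \eqref{dip} and \eqref{V2} give
\[
\|[d_j\cdot\phi,X_t]\|\le C\sum_{k,d}(1+|j-k|)^{-3}\,\|P_{k,d}\| .
\]
The $\ell_2$ norm of $(1+|j-k|)^{-3}$ over $|j|>R$ is at most $CR^{-3/2}$ if $|k|\le R/2$, and at most $C$ otherwise. By \eqref{Pb}, the field parts contribute at most $(R^{-3/2}+e^{-R/(2\ell)})\Gamma_t$.

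With our choice of $\ell$, every contribution is at most $C(\log R)^{3/2}R^{-3/2}\Gamma_t$. Absorb the logarithm into the exponential and square.
\end{proof}

\section{Nearsightedness derivation}\label{C}

\begin{proof}[Proof of Theorem~\ref{near}]
By Lemma~\ref{bessel}, we may take $R$ large. Let $\|\cdot\|_R$ denote the $\ell_2$ norm over $|j|>R$. We use Gaussian filters as in \cite{HW,HK}.

First suppose that $O$ is local at $0$, and put
\[
\xi_j(t)=\operatorname{Re}\av{\tilde F_j\psi,\sin(tK)\,\tilde O\psi}.
\]
Expanding the commutator shows that
\[
4\ii\,\xi_j(t)=\av{[F_j,\tau_t(O)-\tau_{-t}(O)]}.
\]
Let $T=c_0\sqrt{\log R}$ with $c_0$ small enough. Theorem~\ref{cone} then gives
\begin{equation}\label{x1}
\|\xi(t)\|_R\le C/R,\qquad 0\le t\le T .
\end{equation}
Also, $\|K\tilde O\psi\|=\|[H,O]\psi\|\le C$ by \eqref{UA} and Lemma~\ref{pot}. So \eqref{b2} gives
\begin{equation}\label{x2}
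\|\xi(t)\|_R\le C\min(t,1),\qquad t\ge0 .
\end{equation}

Set $\sigma^2=T/\gamma$. For $\omega>0$,
\begin{align*}
\int_0^\infty\operatorname{erfc}\Big(\frac t{\sqrt2\sigma}\Big)\sin(\omega t)\,dt&=\frac{1-e^{-\sigma^2\omega^2/2}}\omega,\\
\frac2\pi\int_0^\infty\frac{e^{-t^2/2\sigma^2}}t\,\sin(\omega t)\,dt&=1-\operatorname{erfc}\Big(\frac{\sigma\omega}{\sqrt2}\Big).
\end{align*}
For $\omega\ge\gamma$, the right sides differ from $1/\omega$ and $1$ by at most $Ce^{-\gamma T/2}$. Substitute $K$ for $\omega$, apply the identities to $\tilde O\psi$, and pair with $\tilde F_j\psi$. The errors are controlled by \eqref{b2}. It follows that the sequences $\chi(O,F_j)$ and $\Cov(O,F_j)$ have $\|\cdot\|_R$ norm at most
\[
Ce^{-\gamma T/2}+C\int_0^\infty\Big(1+\frac1t\Big)e^{-t^2/2\sigma^2}\|\xi(t)\|_R\,dt .
\]
By \eqref{x1} and \eqref{x2}, the integral over $[0,T]$ is at most $C(\log R)/R$. The rest is at most $C(\sigma^2/T)e^{-T^2/2\sigma^2}\le Ce^{-\gamma T/2}$. This proves the theorem for local $O$, and the proof applies with any site as the center.

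It remains to treat $O=d\cdot\phi$. Split the kernel as in Appendix~\ref{B}, at a scale $r\le R/10$:
\[
\tilde O=\tilde Q(V_rd)+\tilde Q(W_rd).
\]
The second part contributes at most $Cr^{-3/2}$ to both norms, by Lemma~\ref{fsum}, \eqref{cut} and \eqref{b2}. The first is a combination, with bounded coefficients, of $Cr^3$ operators $\tilde q_i$ with $|i|\le3r$. Apply the local case to each of them with radius $R/2$. They contribute at most $Cr^3e^{-c\sqrt{\log R}}$ in total. Choosing $r=e^{c\sqrt{\log R}/6}$ completes the proof.
\end{proof}

\section{Error bound derivation}\label{D}

In this appendix, $\partial$ denotes the gradient in the parameters.

\begin{proof}[Proof of Theorem~\ref{learn}]
\emph{Derivatives.} Let $\gamma(x)$ be the difference of the two lowest levels in the neutral sector, counted with multiplicity. Where $\gamma(x)\ge\gamma/2$, first-order perturbation theory gives
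\begin{multline*}
\partial_vf_i=\chi(O_i,\partial_vH)-d_i\cdot V\partial_vz\\
+\av{\partial_vA_i+\partial_vd_i\cdot\phi}.
\end{multline*}
The first term is controlled by \eqref{b1} and Theorem~\ref{near}, and the second by \eqref{V2}. The third vanishes unless $v$ belongs to a site in $B_i$, and it is at most $C\lambda$ by Lemma~\ref{pot}. At such points we therefore have $|f_i|\le C$ and
\begin{equation}\label{jac}
\begin{gathered}
\big\|(\partial_vf_i)_{v,i}\big\|_{\rm op}\le C\lambda,\\
\sum_{v\text{ beyond }R}|\partial_vf_0|^2\le C\lambda^2e^{-c\sqrt{\log R}}.
\end{gathered}
\end{equation}

\emph{The exceptional set.} By \eqref{V1}, an observable of size one has operator norm at most $CL$. Weyl's inequality then shows that $\gamma(x)$ is $CL$-Lipschitz in each parameter. Put
\[
\theta(x)=\min\{1,\max\{0,2\gamma(x)/\gamma-1\}\},\qquad \bar f_i=\theta f_i .
\]
The functions $\bar f_i$ are bounded, Lipschitz and equivariant. On the set $\gamma(x)\ge\gamma$ we have $\theta=1$, and $\partial\theta=0$ almost everywhere. Its complement has probability at most $n^{-3}$, so
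\begin{equation}\label{bad}
\begin{gathered}
\E\|\partial\theta\|^2\le CnL^2n^{-3}\le C/n,\\
\E|f_0-\bar f_0|^2\le CL^2n^{-3}.
\end{gathered}
\end{equation}

\emph{Approximation error.} The $\varphi_\mu$ form an orthonormal basis for the uniform measure. For a Lipschitz function $u=\sum_\mu u_\mu\varphi_\mu$, integration by parts gives
\begin{equation}\label{pars}
\E|\partial_vu|^2=\frac{\pi^2}4\sum_\mu\mu_v^2u_\mu^2 .
\end{equation}
In particular, $\Var u\le\E\|\partial u\|^2$.

Let $c_\mu$ be the coefficients of $\bar f_0$. An index outside $\mathcal I$ either has $\sum_v\mu_v^2>M$ or involves a site beyond $R$. Equations \eqref{jac}--\eqref{pars} thus give
\begin{equation}\label{bias}
\sum_{\mu\notin\mathcal I}c_\mu^2\le C\lambda^2\Big(\frac1M+e^{-c\sqrt{\log R}}\Big)+\frac Cn .
\end{equation}

\emph{Estimation error.} Fix $\mu\in\mathcal I$ and write $w_i=\varphi_\mu(i\cdot x_0)$, so that $|w_i|\le2^{M/2}$. The function
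\[
\bar c_\mu(x_0)=\frac1N\sum_{i\in\mathcal T}w_i\bar f_i(x_0)
\]
has mean $c_\mu$, by equivariance.

If $\gamma(x_0)\ge\gamma$, then $\bar c_\mu$ is the conditional mean of $\hat c_\mu$. By \eqref{b1}, the conditional variance is at most $C2^M/N$. Otherwise both quantities are at most $C2^{M/2}L$ in absolute value. Hence $\E|\hat c_\mu-\bar c_\mu|^2\le C2^M/n$.

To bound the variance of $\bar c_\mu$, differentiate:
\[
N\partial\bar c_\mu=\theta\sum_iw_i\,\partial f_i+\Big(\sum_iw_if_i\Big)\partial\theta+\sum_i\bar f_i\,\partial w_i .
\]
The first term has squared norm at most $C2^MN$, by \eqref{jac}. The second has mean squared norm at most $C2^MN^2/n$, by \eqref{bad}. In the third, a given parameter occupies a different position in each translate of $\varphi_\mu$. So $\sum_i|\partial_vw_i|\le CM2^{M/2}$, and the squared norm is at most $CnM^22^M$.

Since $\Var\bar c_\mu\le\E\|\partial\bar c_\mu\|^2$ and $M^2\le C2^M$, we conclude that
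\begin{equation}\label{var}
\E|\hat c_\mu-c_\mu|^2\le C4^M/n .
\end{equation}

\emph{Choice of $R$ and $M$.} By orthonormality and \eqref{bad}, \eqref{bias} and \eqref{var},
\[
\E|\hat f-f_0|^2\le C\lambda^2\Big(\frac1M+e^{-c\sqrt{\log R}}\Big)+\frac{C4^M|\mathcal I|}n .
\]
Choose $C_1$ large enough that $e^{-c\sqrt{\log R}}\le1/\log n$. As $|\mathcal I|\le(CR^3)^M$, a small $c_1$ ensures $4^M|\mathcal I|\le\sqrt n$. For $n\ge n_0$ we also have $2R+1\le L$ and $M\ge c\log n/(\log\log n)^2$. This proves \eqref{rate}.

The fields are computed by a fast Fourier transform, and the sums \eqref{est} take $\mathcal O(nM|\mathcal I|)=\mathcal O(n^{3/2})$ operations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{energy}]
The function $E(x)$ is Lipschitz, and $\partial_vE=\av{\partial_vH}$ almost everywhere. The parameters fall into $\mathcal O(1)$ orbits under $G$. Apply Theorem~\ref{learn} to $\lambda^{-1}\partial_vH$ for each orbit, placing the origin at a representative site. This gives a vector field $\hat F$ with
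\[
\E\|\hat F-\partial E\|^2\le Cn\lambda^2\epsilon_n^2 .
\]
Let $\partial\hat E$ be the orthogonal projection of $\hat F$ onto the gradient fields in $L^2$ of the parameter cube. These form a closed subspace, by the Poincar\'e inequality following \eqref{pars}. The projection fixes $\partial E$, so the same inequality gives
\[
\Var_x(\hat E-E)\le\E_x\|\partial\hat E-\partial E\|^2\le\E_x\|\hat F-\partial E\|^2 .
\]
Average over the data and divide by $n$.
\end{proof}

\end{document}
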